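\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathsf{T}}
\newcommand{\MM}{\mathrm{MM}}

\title{Testing from quantum data with one interference test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Caro, Naik and Slote showed that several properties of a Boolean function $f$ can be tested from a few copies of $\ket f\propto\sum_x\ket{x,f(x)}$, although they require many classical samples. We obtain their testers from one elementary measurement, which interferes the graph of $f$ with a permuted version of itself.

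\smallskip
\textbf{Simpler testers.} Monotonicity can be tested by a Bell measurement on the output qubit and a random input qubit. The proof uses no Fourier analysis. Other permutations test symmetry and triangle-freeness. All three testers measure one copy at a time and improve on the original bounds.

\smallskip
\textbf{Queries against quantum data.} A short coding argument gives a promise problem that takes one classical query but $\Omega(2^n)$ copies.

\smallskip
\textbf{The classical hard ensembles.} The same measurement distinguishes the classical hard ensembles for monotonicity from $\mathcal O(1/\eps)$ copies. For the twin ensembles, one paragraph replaces a spectral computation of about ten pages.
\end{abstract}

\section{Introduction}

A function $f:\bits^n\to\bits$ is \emph{$\eps$-far} from a property $\mathcal P$ if it disagrees with every member of $\mathcal P$ on at least an $\eps$ fraction of inputs. A tester has to tell members of $\mathcal P$ from $\eps$-far functions. In the \emph{passive quantum} model of Caro, Naik and Slote \cite{CNS26}, it sees only copies of the function state
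\[
\ket f=2^{-n/2}\sum_{z\in G_f}\ket z,\qquad G_f=\{(x,f(x)):x\in\bits^n\}.
\]
Their analysis uses Fourier sampling, the symmetric subspace, SWAP tests on post-selected states, and the spectra of many-copy density matrices. We ask:
\begin{quote}\centering
\emph{How much of this machinery does the quantum advantage need?}
\end{quote}

Each algorithm only has to learn how often a chosen permutation $\sigma$ maps a point of $G_f$ back into $G_f$. A Hadamard test on one copy is an unbiased estimator of that probability (Lemma~\ref{lem:test}). What remains is to choose $\sigma$, and Table~\ref{tab} lists the choices.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|c|}
\hline
Task & Permutation of $(x,b)$ & Copies in \cite{CNS26} & Copies here\\
\hline
Monotonicity & swap $x_i$ and $b$ & $\widetilde{\mathcal O}(n^2/\eps^2)$ & $\mathcal O(n^2/\eps^2)$\\
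Symmetry & permute the bits of $x$ & $\mathcal O(1/\eps^2)$ & $\mathcal O(1/\eps)$\\
Triangle-freeness & translate $x$ & $\widetilde{\mathcal O}(1/\tau^6)$ & $\mathcal O(1/\tau^2)$\\
Twin ensembles & send $x$ to its twin & $\mathcal O(1/\eps)$ & $\mathcal O(1/\eps)$\\
Black's ensembles & flip $x_i$ & $\mathcal O(1/\eps)$, sketched & $\mathcal O(1/\eps)$\\
\hline
\end{tabular}
\caption{\textbf{Five uses of one measurement.} The error probability is constant, and $\tau$ is the triangle density guaranteed by the removal lemma.}\label{tab}
\end{table}

No single statement of \cite{CNS26} is labelled as its main theorem. We give that role to its leading result, the three testers (Theorem~\ref{thm:main} below). We also prove the three theorems numbered in its introduction (Theorems~\ref{thm:mm}--\ref{thm:ens} below). Theorem and section numbers for \cite{CNS26} refer to the arXiv version.

\subsection{Quantum advantage from one measurement}

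Call $f$ \emph{monotone} if $f(x)\le f(y)$ whenever $x\le y$ coordinatewise, and \emph{symmetric} if $f(x)$ depends only on the Hamming weight $|x|$. Call it \emph{triangle-free} if its triangle density $\Pr_{x,y}[f(x)=f(y)=f(x+y)=1]$ is zero. Bits and strings are added modulo $2$.

\begin{theorem}[Main theorem; cf.\ {\cite[Theorems 6, 25, 28]{CNS26}}]\label{thm:main}
Let $\eps,\delta\in(0,1)$. There are efficient passive quantum testers with distance parameter $\eps$ and error at most $\delta$, using only single-copy measurements, for
\begin{itemize}
\item[(i)] monotonicity, from $\lceil 8n^2\eps^{-2}\ln(1/\delta)\rceil$ copies;
\item[(ii)] symmetry, from $\lceil 2\eps^{-1}\ln(1/\delta)\rceil$ copies, with one-sided error;
\item[(iii)] triangle-freeness, from $2\lceil 8\tau^{-2}\ln(1/\delta)\rceil$ copies, where $\tau>0$ is any lower bound on the triangle density of functions that are $\eps$-far from triangle-free.
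\end{itemize}
\end{theorem}

The arithmetic removal lemma \cite{Fox11,HST16} states that one may take $1/\tau$ to be a tower of twos of height $C\lceil\log(1/\eps)\rceil$, for an absolute constant $C$. This gives the bound in the form stated in \cite{CNS26}, which quotes the same lemma. Apart from this value of $\tau$, we use only textbook facts.

The original monotonicity proof writes the density of violated edges in Fourier terms. It estimates the total influence by post-selected Fourier sampling, estimates $n$ Fourier coefficients from classical samples, and combines the errors. We measure that density directly, as the mean of one variable with values in $\{-1,0,1\}$.

The original triangle-freeness tester nests post-selection and three overlap estimates inside an outer sampling loop. Ours is again one empirical mean. It also answers the question in \cite[Section 1.5]{CNS26} of whether single-copy measurements suffice for this property.

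\subsection{Beyond Fourier sampling}

The Maiorana--McFarland class $\MM_n$ consists of the functions $\langle x,y\rangle+h(x)$ on $2n$ bits, with $h$ arbitrary. A \emph{Fourier sample} is a character drawn with probability equal to its squared Fourier coefficient in $(-1)^f$.

\begin{theorem}[cf.\ {\cite[Theorems 1, 7, 8]{CNS26}}]\label{thm:mm}\leavevmode
\begin{itemize}
\item[(i)] For $\eps\le\frac12-2^{-n/3}$, a tester for $\MM_n$ that uses only $R$ classical samples and any number of Fourier samples has success probability at most $\frac12+R^22^{-n}+2\exp(-2^{n/3}/2)$.
\item[(ii)] $\MM_n$ can be tested efficiently, with one-sided error at most $\delta$, from $\lceil2\eps^{-1}\ln(1/\delta)\rceil$ copies.
\end{itemize}
\end{theorem}

Part (ii) has the same proof as the symmetry tester; see Section~\ref{sec:mm}.

\subsection{Comparing queries and copies}

\begin{theorem}[cf.\ {\cite[Theorems 2, 9]{CNS26}}]\label{thm:sep}\leavevmode
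\begin{itemize}
\item[(i)] For $n\ge6$ there are sets $F_0,F_1$ of functions on $n$ bits, at distance more than $1/10$ from each other, that one classical query distinguishes with certainty. Distinguishing them with probability $2/3$ takes more than $2^n/20-1/2$ copies.
\item[(ii)] $3$-fold intersection detection takes $\mathcal O(1)$ classical queries but $\Omega(2^{n/2})$ copies.
\end{itemize}
\end{theorem}

Theorem 9 of \cite{CNS26} asserts that such sets exist with distance $1/64$, $\mathcal O(1)$ queries and $\Omega(2^{n/2})$ copies. Part (i) improves all three parameters. Its order is optimal, since $\mathcal O(2^n)$ classical samples reveal nine tenths of the truth table with high probability. Part (ii) is their own example. Both are proved in Section~\ref{sec:sep}.

\subsection{The classical hard ensembles for monotonicity}

\begin{theorem}[cf.\ {\cite[Theorem 3]{CNS26}}]\label{thm:ens}
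With probability at least $2/3$, $\mathcal O(1/\eps)$ copies distinguish
\begin{itemize}
\item[(i)] the twin ensembles of Goldreich et al.\ \cite{Gol00};
\item[(ii)] for large $n$, the ensembles of Black \cite{Bla24}.
\end{itemize}
\end{theorem}

The proof of (i) in \cite{CNS26} block-diagonalizes the difference of two $t$-copy states, finds the block sizes by generating functions, and estimates the resulting sums. Section~\ref{sec:ens} exhibits the distinguishing measurement instead. For (ii), \cite{CNS26} sketches an argument for a given choice of the random DNF in Black's construction. Our algorithm does not need to know the DNF.

\subsection{Outlook}

Naik \cite{Nai26} has since tested monotonicity from $\mathcal O(\min\{n/\eps^3,n^{3/2}/\eps^2\})$ copies, and shown this to be optimal for a wide range of $\eps$. That is a stronger theorem than the one in \cite{CNS26}, and we do not reprove it. A comparably short proof of the $\mathcal O(n/\eps^3)$ bound would be interesting.

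\subsection{Related work}

\paragraph{Classical testing.}
Like \cite{CNS26}, we estimate the rejection probabilities of classical testers. Lemma~\ref{lem:edge} and its proof by sorting are due to \cite{Gol00}. Lemma~\ref{lem:cells} is the calculation behind the symmetry tester of \cite{BWY15}.

\paragraph{Quantum testing.}
The Hadamard test is standard. Measuring along a matching to learn about two input bits comes from the hidden matching protocol \cite{BJK04} and from Kerenidis and de Wolf \cite{KW04}. Hillery and Andersson \cite{HA11} tested symmetry with quantum queries.

The closest later work is \cite{Nai26}. Its first tester adds an influence filter to the Fourier tester of \cite{CNS26}. Its second builds observables for the violation probability of the path tester. Both estimate a disagreement term and a directional correction on separate copies. Swapping an input bit with the output bit makes that decomposition unnecessary for Theorem~\ref{thm:main}.

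\paragraph{Lower bounds.}
That limited independence fools quantum algorithms is well known; see \cite{BFNR08} for its use in property testing. The proofs of Theorems~\ref{thm:mm}(i) and~\ref{thm:sep}(ii) are condensed from \cite{CNS26}. They are included for completeness and contain no new idea.

\section{Passive quantum testers}

\subsection{The model and the interference test}

\begin{definition}
A \emph{passive quantum tester} for $\mathcal P$, with distance parameter $\eps$ and error $\delta$, receives copies of $\ket f$. With probability at least $1-\delta$, it accepts if $f\in\mathcal P$ and rejects if $f$ is $\eps$-far from $\mathcal P$. Its error is \emph{one-sided} if it always accepts members of $\mathcal P$.
\end{definition}

All random choices below are uniform.

\begin{lemma}[Interference test]\label{lem:test}
Let $\sigma$ be a permutation of $\bits^{n+1}$ and let $S\subseteq\bits^{n+1}$ satisfy $\sigma(S)=S$. There is a measurement $\T(\sigma,S)$ on one copy of $\ket f$ whose outcome $Z\in\{-1,0,1\}$ satisfies
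\begin{equation}\label{eq:mean}
\E Z=\Pr_{z\sim G_f}[\,z\in S\text{ and }\sigma(z)\in G_f\,].
\end{equation}
When $S=\bits^{n+1}$ we write $\T(\sigma)$, and then
\begin{equation}\label{eq:fire}
\Pr[Z=-1]=\tfrac12\Pr_{z\sim G_f}[\sigma(z)\notin G_f].
\end{equation}
\end{lemma}

\begin{proof}
Let $Q=\sum_{z\in S}\ket z\!\bra z$ and $P\ket z=\ket{\sigma(z)}$. Measure $\{Q,I-Q\}$ and output $0$ on the second outcome. Otherwise apply $P$ controlled on an ancilla $\ket+$, measure the ancilla in the basis $\ket\pm$, and output the sign. With $\psi=Q\ket f$ we have $\Pr[Z=\pm1]=\frac14\|\psi\pm P\psi\|^2$. The amplitudes are real, so $\E Z=\langle\psi,P\psi\rangle$, which is \eqref{eq:mean}. If $Q=I$, then $Z\neq0$ and $\Pr[Z=-1]=(1-\E Z)/2$.
\end{proof}

We repeat such experiments independently and decide by one of two rules.
\begin{itemize}
\item \textbf{Averaging.} Suppose a variable in $[-1,1]$ has mean either $0$ or at least $\gamma$. Reject if the average of $m=\lceil8\gamma^{-2}\ln(1/\delta)\rceil$ trials exceeds $\gamma/2$. By Hoeffding's inequality the error is at most $e^{-m\gamma^2/8}\le\delta$.
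\item \textbf{Waiting.} Suppose $\Pr[Z=-1]$ is either $0$ or at least $\gamma$. Reject if $-1$ occurs in $m=\lceil\gamma^{-1}\ln(1/\delta)\rceil$ trials. The error is one-sided and at most $(1-\gamma)^m\le\delta$.
\end{itemize}

\subsection{Monotonicity}

An \emph{$i$-edge} is a pair $\{x,x+e_i\}$. It is \emph{violated} if $f$ is $1$ at its lower end and $0$ at its upper end. Let $v_i(f)$ be the fraction of $i$-edges that are violated. Then $f$ is monotone exactly when every $v_i(f)$ is zero.

\begin{lemma}[\cite{Gol00}]\label{lem:edge}
If $f$ is $\eps$-far from monotone, then $\sum_iv_i(f)\ge\eps$.
\end{lemma}

\begin{proof}
To \emph{sort} in direction $i$, exchange the two values on every violated $i$-edge. This changes a $v_i$ fraction of the values and makes $v_i$ zero.

Sorting does not increase $v_j$ for $j\ne i$. To see this, take a square in directions $i,j$, with values $(a,b)$ on its lower $i$-edge and $(c,d)$ on its upper one. Its number of violated $j$-edges is, in integer arithmetic,
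\[
(a-c)_++(b-d)_+\ \ge\ (a+b-c-d)_+ .
\]
Sorting preserves the right side. Afterwards both pairs lie in the chain $00\le01\le11$, so $a-c$ and $b-d$ do not have opposite signs, and equality holds.

Sorting in directions $1,\dots,n$ therefore reaches a monotone function while changing at most a $\sum_iv_i(f)$ fraction of the values.
\end{proof}

\begin{algo}[Monotonicity tester]\label{alg}
On each copy, choose a random $i\in[n]$ and run $\T(\sigma_i,S_i)$, where $\sigma_i$ swaps the bits $x_i$ and $b$ of $(x,b)$, and $S_i=\{(x,b):x_i\ne b\}$. Reject if the average outcome exceeds $\eps/(2n)$.
\end{algo}

Equivalently, measure qubit $i$ and the output qubit in the Bell basis. Score $\pm1$ for the outcomes $(\ket{01}\pm\ket{10})/\sqrt2$, and $0$ for the other two. This takes a constant number of gates per copy.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
For $z=(x,f(x))$, the event in \eqref{eq:mean} says that $f(x)\ne x_i$ and $f(x+e_i)=x_i$. This holds exactly when the $i$-edge at $x$ is violated. Hence
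\[
\E Z=\frac1n\sum_{i=1}^n v_i(f).
\]
This is $0$ for monotone $f$, and at least $\eps/n$ for $\eps$-far $f$ by Lemma~\ref{lem:edge}. Algorithm~\ref{alg} is the averaging rule with $\gamma=\eps/n$.
\end{proof}

\subsection{Symmetry}

\begin{lemma}\label{lem:cells}
Partition the domain of a Boolean function $g$ into cells. Let $x$ be a random point and $x'$ a random point in the cell of $x$. If $g$ is $\eps$-far from the functions that are constant on every cell, then $\Pr[g(x)\ne g(x')]\ge\eps$.
\end{lemma}

\begin{proof}
Let $p$ be the mean of $g$ on the cell of $x$. The probability is $\E[2p(1-p)]\ge\E\min\{p,1-p\}$. The right side is the distance from $g$ to its cellwise majority.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Choose a random permutation $\pi$ of the coordinates and run $\T(\sigma)$ with $\sigma(x,b)=(\pi x,b)$. This takes fewer than $n$ controlled swaps. By \eqref{eq:fire},
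\[
\Pr[Z=-1]=\tfrac12\Pr_{x,\pi}[f(x)\ne f(\pi x)].
\]
This is $0$ for symmetric $f$. It is at least $\eps/2$ for $\eps$-far $f$, by Lemma~\ref{lem:cells} with the Hamming layers as cells. Apply the waiting rule.
\end{proof}

\subsection{Triangle-freeness}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Measure one copy in the computational basis to get $(y,f(y))$. On a second copy run $\T(\sigma,S)$, with $\sigma(x,b)=(x+y,b)$ and $S=\{(x,b):b=1\}$. This takes $\mathcal O(n)$ gates. By \eqref{eq:mean},
\[
\E[f(y)Z]=\Pr_{x,y}[f(y)=f(x)=f(x+y)=1].
\]
This is $0$ for triangle-free $f$ and at least $\tau$ for $\eps$-far $f$. Apply the averaging rule to $f(y)Z$.
\end{proof}

\section{Beyond Fourier sampling}\label{sec:mm}

\begin{proof}[Proof of Theorem~\ref{thm:mm}]
(i) Draw a random $h$, and let a fair coin choose between $\langle x,y\rangle+h(x)$ and $\langle x,y\rangle+h(y)$. In either case every Fourier coefficient is $\pm2^{-n}$, as one sees by summing first over the variable absent from $h$. Fourier samples therefore carry no information.

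Except with probability $R^22^{-n}$, the classical samples have distinct $x$'s and distinct $y$'s. Their labels are then independent fair bits in both cases. So the coin can be guessed with probability at most $\frac12+R^22^{-n}$.

The first function lies in $\MM_n$. The second has distance $\frac12(1-|\E_y(-1)^{h(y)}|)$ from $\MM_n$. By Hoeffding's inequality, this is at least $\frac12-2^{-n/3}$ except with probability $2\exp(-2^{n/3}/2)$. Outside that exception, a correct answer from the tester reveals the coin.

(ii) Choose a random $s\in\bits^n$ and run $\T(\sigma)$ with $\sigma(x,y,b)=(x,y+s,b+\langle x,s\rangle)$. This takes $\mathcal O(n)$ gates. Put $g(x,y)=f(x,y)+\langle x,y\rangle$. By \eqref{eq:fire},
\[
\Pr[Z=-1]=\tfrac12\Pr_{x,y,s}[g(x,y)\ne g(x,y+s)].
\]
This is $0$ for $f\in\MM_n$. It is at least $\eps/2$ for $\eps$-far $f$, by Lemma~\ref{lem:cells} with cells $\{x\}\times\bits^n$. Apply the waiting rule.
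\end{proof}

\section{Separating classical queries from quantum data}\label{sec:sep}

Write $\rho_f=(\ket f\!\bra f)^{\otimes t}$. Up to a fixed normalization, each entry of $\rho_f$ is the indicator that $2t$ given points lie in $G_f$. In particular, it depends on at most $2t$ values of $f$.

\subsection{One query against $\Omega(2^n)$ copies}

\begin{proof}[Proof of Theorem~\ref{thm:sep}(i)]
Let $N=2^n$. Take a linear code $C$ of truth tables whose distance and dual distance both exceed $N/10$ (Fact~\ref{fact:code}), and set $F_b=\{f\in C:f(0^n)=b\}$. These sets have distance more than $1/10$, and the query $0^n$ distinguishes them.

Suppose $2t+1\le N/10$. By the dual distance, any $2t+1$ values of a random codeword are independent fair bits. Hence the average of $\rho_f$ over $F_b$ equals its average over \emph{all} functions with $f(0^n)=b$.

Now pair each function $f$ with the function $f'$ that differs from it only at $0^n$. Since $\braket{f|f'}=1-1/N$, the trace distance between $\rho_f$ and $\rho_{f'}$ is
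\[
\sqrt{1-(1-1/N)^{2t}}\le\sqrt{2t/N}<1/3.
\]
By convexity the two averages are also at trace distance less than $1/3$. Success probability $2/3$ on both sets would require at least $1/3$.
\end{proof}

\subsection{$3$-fold intersection}

Here $f$ is defined on $\bits^n\times\bits^2$, with $f(x,11)=0$. The \emph{column} $(f(x,00),f(x,01),f(x,10))$ records whether $x$ belongs to each of three sets. The task is to decide whether no column is $111$ or at least a $1/16$ fraction are. The two cases are at distance at least $1/64$.

\begin{proof}[Proof of Theorem~\ref{thm:sep}(ii)]
Querying $\mathcal O(1)$ random columns solves the task. For the lower bound, draw the columns independently, either from the even-weight strings or from all of $\bits^3$. The first distribution never produces $111$. Under the second, at least a $1/16$ fraction of columns are $111$ with probability $1-o(1)$. Under both, any two bits of a column are independent and fair.

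Let $\Pi$ project onto the basis states whose $t$ strings $x$ are distinct. An entry of $\Pi\rho_f\Pi$ depends on at most two bits of each column, so $\E\Pi\rho_f\Pi$ is the same for both distributions. For $\psi=\ket f^{\otimes t}$, the birthday bound gives $\|\psi-\Pi\psi\|\le t2^{-n/2}$. Replacing $\psi$ by $\Pi\psi$ thus changes $\langle\psi,M\psi\rangle$ by at most $2t2^{-n/2}$, for any $0\le M\le I$. So the two acceptance probabilities differ by at most $4t2^{-n/2}$, whereas solving the task requires a gap of $1/3-o(1)$.
\end{proof}

\section{Distinguishing the classical hard ensembles}\label{sec:ens}

\subsection{Twin ensembles}

These ensembles are built on a fixed family of $\eps2^n$ disjoint pairs $\{u,v\}$ of inputs. We need only one of their features: every yes-function has $f(u)=f(v)$ on all pairs, and every no-function has $f(u)\ne f(v)$ on all pairs.

\begin{proof}[Proof of Theorem~\ref{thm:ens}(i)]
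Let $\pi$ exchange the two points of each pair and fix all other inputs. Run $\T(\sigma)$ with $\sigma(x,b)=(\pi x,b)$. The pairs cover a $2\eps$ fraction of the inputs. So by \eqref{eq:fire}, $\Pr[Z=-1]$ is $0$ for every yes-function and $\eps$ for every no-function. Apply the waiting rule.
\end{proof}

The result is also stated in \cite{CNS26} for the phase states $2^{-n/2}\sum_x(-1)^{f(x)}\ket x$. In such a state $\pi$ has expectation $1$ or $1-4\eps$, so its Hadamard test returns $-1$ with probability $0$ or $2\eps$. The averaged $t$-copy phase states therefore satisfy
\[
\|\rho_{\rm yes}-\rho_{\rm no}\|_1\ge2\bigl(1-(1-2\eps)^t\bigr).
\]
This is the final estimate of \cite[Section 5.4]{CNS26}, without its $o(1)$ term or its restrictions on $\eps$ and $t$.

\subsection{Black's ensembles}

We recall the Boolean case of \cite[Sections 1.2.1 and 3]{Bla24}. It assumes $48600/\sqrt n\le\eps\le1/2$, and that $n/2$, $\eps\sqrt n$ and $w=\sqrt n/(2\eps)$ are integers. Draw $2^w$ independent terms, each the AND of $w$ independently chosen coordinates. Let $U$ be the set of points in
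\[
B=\{x:n/2\le|x|<n/2+\eps\sqrt n\}
\]
that satisfy exactly one term. Every yes-function is monotone. A no-function has independent fair values on $U$, and its other values are determined by the terms.

\begin{proof}[Proof of Theorem~\ref{thm:ens}(ii)]
Choose a random $i$ and run $\T(\sigma)$ with $\sigma(x,b)=(x+e_i,b)$. By \eqref{eq:fire}, the outcome is $-1$ with probability
\[
q=\tfrac12\Pr_{x,i}[f(x)\ne f(x+e_i)].
\]
A monotone $f$ equals $x_i$ on every $i$-edge where it is not constant. By Cauchy--Schwarz, it therefore has
\[
q=\frac1{2n}\E_x\Bigl[(-1)^{f(x)}\sum_i(-1)^{x_i}\Bigr]\le\frac1{2\sqrt n}\le\frac{\eps}{97200}.
\]

For a no-function, $U$ has density at least $\eps/20$ with probability $1-o(1)$ (Fact~\ref{fact:U}). Fix such terms. An edge meeting $U$ has unequal values with probability $1/2$, so $\E q\ge\eps/80$. Changing one value of $f$ moves $q$ by at most $2^{-n}$, so \eqref{eq:ES} gives $\Var q\le2^{-n}=o(\eps^2)$. By Chebyshev's inequality, $q\ge\eps/100$ with probability $1-o(1)$.

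Run $\lceil200/\eps\rceil$ trials and reject if any returns $-1$. The error is below $0.01$ for the yes-ensemble and at most $e^{-2}+o(1)$ for the no-ensemble.
\end{proof}

\appendix
\section{Two classical facts}

Neither fact is needed for Theorem~\ref{thm:main}. The first is the usual Gilbert--Varshamov argument.

\begin{fact}\label{fact:code}
For even $N\ge64$, some linear code $C\subseteq\mathbb F_2^N$ has distance and dual distance greater than $N/10$.
\end{fact}

\begin{proof}
For a random $\frac N2\times\frac N2$ matrix $A$, let $C=\{(u,Au)\}$, so that $C^\perp=\{(A^{\top}v,v)\}$. A fixed nonzero word lies in each of these with probability at most $2^{-N/2}$. At most $2^{H(1/10)N}\le2^{0.47N}$ words have weight at most $N/10$, where $H$ is binary entropy. The failure probability is thus at most $2\cdot2^{-0.03N}<1$.
\end{proof}

The second follows the calculation in \cite[Section 1.2.1]{Bla24} and adds a variance bound. We use the Efron--Stein inequality \cite[Theorem 3.1]{BLM13}: if $Y$ is a function of independent variables, and each $Y_j$ is a function of all of them but the $j$th, then
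\begin{equation}\label{eq:ES}
\Var Y\le\sum_j\E(Y-Y_j)^2.
\end{equation}

\begin{fact}\label{fact:U}
In Black's construction, $Y=|U|/2^n$ is at least $\eps/20$ with probability $1-o(1)$.
\end{fact}

\begin{proof}
Take $n$ large, and note that $\sqrt n\le w\le n/12$. By Stirling's formula each layer of $B$ has density at least $1/(3\sqrt n)$, so $B$ has density at least $\eps/3$. The number of terms satisfied by $x\in B$ is binomial with mean $\lambda=(2|x|/n)^w\in[1,e]$. It equals $1$ with probability $\lambda e^{-\lambda}+o(1)\ge1/6$. Thus $\E Y\ge\eps/18$.

Deleting a term with $k$ distinct coordinates changes $Y$ by at most $2^{-k}$. Each of its $w$ draws repeats an earlier one with conditional probability at most $w/n$, so $\E4^{-k}\le(1/4+w/n)^w\le3^{-w}$. By \eqref{eq:ES}, $\Var Y\le(2/3)^w=o(\eps^2)$. Chebyshev's inequality completes the proof.
\end{proof}

\end{document}
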